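# Dyadic Stochastic Mirror Descent for Large-Scale Generalized Tensor CP Decomposition with Optimal Dependence on the Tensor Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Cui and Xia gave an $O(\varepsilon^{-2})$ iteration bound for reaching an $\varepsilon$-stationary point of a generalized CP decomposition. The work behind this bound grows quickly with the tensor. For a tensor with largest dimension $I$ and $IJ$ entries, even the optimal general-purpose stochastic methods need on the order of $I\min\{J+\sqrt J\varepsilon^{-2},\varepsilon^{-3}\}$ operations. We reduce this to
$$\tilde O\big(I\min\{J,\varepsilon^{-2}\}+\varepsilon^{-5}\big)$$
for the standard losses, convex or not, at fixed order and rank and with row-separable regularizers of bounded domain. We prove that the first term is necessary for every algorithm on large tensors. For convex losses and regularizers we also obtain $\tilde O(R^2I\varepsilon^{-2}+R^3\varepsilon^{-5})$ operations at rank $R$. The method anchors its proximal steps according to a binary counter, so that any row of any iterate can be rebuilt from logarithmically many small subproblems.

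**Keywords:** Generalized tensor CP decomposition, stochastic mirror descent, variance reduction, sublinear-time algorithms, lower bounds.

## 1 Introduction

Many fitting problems have the multi-block composite form
$$\min_{A_1,\dots,A_N}\ \Phi(A)=f(A_1,\dots,A_N)+\sum_{n=1}^N\bar h_n(A_n),\tag{1}$$
with $f$ smooth and nonconvex. In generalized CP (GCP) decomposition [2], $f$ is the average entrywise loss between a tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ and a rank-$R$ model with factors $A_n\in\mathbb R^{I_n\times R}$. We write $I=\max_nI_n$ and $J=I_1\cdots I_N/I$. The factors are far smaller than the data, so one would like to spend little work on each of their rows.

Stochastic methods sample entries [3] or fibers [4] of $\mathcal X$. Pu et al. [5] combined fiber sampling with stochastic mirror descent (SMD). Liu, Wang, Cui and Xia [1] added inertia and variance reduction. Their main complexity result, Theorem 2 of [1], states that the resulting method, iTableSMD, reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. With the constants given there, the stepsize is at most of order $B/J^{3/2}$ for SAGA with batch size $B$. For SARAH [6] with a full pass every $p$ iterations on average, it is at most of order $p^{-1/2}$. The guarantee therefore involves at least order $\sqrt J\varepsilon^{-2}$ fibers of length $I$.

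The best general bound is $O(\min\{J+\sqrt J\varepsilon^{-2},\varepsilon^{-3}\})$ component gradients, attained by SPIDER [7] and its proximal versions [8, 9]. Block and Bregman variants appear in [10, 11], and a shuffled mirror descent in [12]. Both branches of the bound are optimal for general gradient oracles [7, 13]. Smaller powers of $1/\varepsilon$ are known under additional smoothness or definability [14, 15], but those methods read all $IJ$ entries at each iteration.

Bounds that separate size from accuracy are known for dense combinatorial problems [16]. The closest in form is Yaroslavtsev's $O(n\varepsilon^{-2})+2^{O(\varepsilon^{-2})}$ bound for dense constraint satisfaction [17]. Hayashi and Yoshida [18] estimate the optimal residual of a Tucker decomposition from a small subtensor. These results concern objective values, and a value error $\varepsilon$ controls the gradient only to order $\sqrt\varepsilon$.

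**Table 1.** Operations needed for an $\varepsilon$-stationary point (Definition 1). The order, the rank and the initial gap are fixed, logarithms are omitted, and a fiber gradient counts as $I$ operations.

| Method | Loss | Operations |
|---|---|---|
| Mini-batch SMD [19] | smooth | $I\varepsilon^{-4}$ |
| iTableSMD [1] | smooth | $IJ+I\sqrt J\varepsilon^{-2}$ at best |
| SPIDER type [7–9] | smooth | $I\min\{J+\sqrt J\varepsilon^{-2},\varepsilon^{-3}\}$ |
| Theorem 2(i) | smooth, convex | $I\varepsilon^{-2}+\varepsilon^{-5}$ |
| Theorem 2(ii) | analytic, affine in the data | $I\min\{J,\varepsilon^{-2}\}+\varepsilon^{-5}$ |
| Lower bound, Theorem 3 | squared | $I\min\{I,J,\varepsilon^{-2}\}$ |

One might decompose a small subtensor and then fit each remaining row from $\varepsilon^{-2}$ entries. However, a row with a nearly flat objective is then determined only up to a constant error, and such errors can change the gradients of the other modes by much more than $\varepsilon$. Replaying the whole run for every row avoids this problem but saves nothing. We design an iteration whose replay is short. The contributions are as follows.

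1. We introduce a block-randomized method in which the $c$-th update of a factor is anchored at update $c-p$, where $p$ is the largest power of two dividing $c$. A Lyapunov function shows that it still needs only $O(\varepsilon^{-2})$ iterations.
2. The iterations run without forming the factor matrices, at a cost independent of the tensor size. Only $\tilde O(\varepsilon^{-2})$ fibers are then needed to write out the answer. For $J\ge\varepsilon^{-2}$, this improves the best earlier bound by the factor $\min\{\varepsilon^{-1},I\varepsilon^2\}$, up to logarithms.
3. We prove a lower bound for all randomized algorithms. In particular, the complexity is $\tilde\Theta(I\varepsilon^{-2})$ when $J\ge\varepsilon^{-2}$ and $I\ge\varepsilon^{-3}$.

The improvement concerns large tensors. For one fixed tensor and $\varepsilon\to0$, the earlier bounds are smaller than ours. We also use the GCP structure and require row-separable regularizers with bounded domains, which excludes column orthogonality constraints.

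Several ingredients are borrowed. The gradient estimator is of SARAH type [6, 7], and the convex inner solver is regularized dual averaging [20]. Binary counters are a classical device in data structures [21], and binary trees have been used to organize gradient estimators in [22]. Recovering each part of a solution from a fixed sample goes back to [16]. The new ingredients are the dyadic anchoring of proximal steps and its descent inequality, Lemma 4.

Section 2 contains the preliminaries and Section 3 the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\partial$ for the limiting subdifferential. The $i$-th row of $A_n$ is $a_{n,i}\in\mathbb R^R$. Factors are measured in the row-averaged norm
$$\|A_n\|^2=\frac1{I_n}\sum_i|a_{n,i}|^2,\qquad \|A\|^2=\sum_n\|A_n\|^2 .$$

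Costs are counted in real arithmetic. Reading an entry, drawing a random index, and evaluating the loss or its derivative each cost one operation. A proximal step of a row regularizer costs $O(R)$.

### 2.1 Generalized CP decomposition

Let $N\ge2$. Mode $n$ has $J_n=\prod_{n'\ne n}I_{n'}$ fibers, indexed by $j=(i_{n'})_{n'\ne n}$. Let $X_{(n)}(j,i)$ be the $i$-th entry of fiber $j$. Let $H_n(j;A)\in\mathbb R^R$ be the entrywise product of the rows $a_{n',i_{n'}}$, $n'\neq n$. For a loss $\ell(y;x)$, define the row objective
$$\phi_{n,i}(a;A)=\frac1{J_n}\sum_j\ell\big(\langle a,H_n(j;A)\rangle;X_{(n)}(j,i)\big).$$
It does not depend on $A_n$. We study (1) with
$$f(A)=\frac1{I_n}\sum_i\phi_{n,i}(a_{n,i};A),\qquad \bar h_n(A_n)=\frac1{I_n}\sum_ih_n(a_{n,i}).\tag{2}$$
The expression for $f$ is the same for every $n$. In the row-averaged inner product, the gradient $G(A)$ of $f$ has rows $G_{n,i}(A)=\nabla\phi_{n,i}(a_{n,i};A)$.

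**Definition 1.** Let
$$\mathcal R(A)^2=\sum_n\frac1{I_n}\sum_i\operatorname{dist}\big(0,G_{n,i}(A)+\partial h_n(a_{n,i})\big)^2 .$$
A random point $A$ is *$\varepsilon$-stationary* if $\mathbb E\,\mathcal R(A)^2\le\varepsilon^2$.

In the Frobenius norm, $\mathcal R(A)^2=\sum_nI_n\operatorname{dist}(0,\partial_{A_n}\Phi(A))^2$. Hence $\mathcal R$ dominates the measure $\operatorname{dist}(0,\partial\Phi)$ used in [1], and equals $\sqrt I$ times that measure when all dimensions are equal. The scaling is needed to compare different sizes: for equal dimensions, box constraints and a bounded loss derivative, the unscaled measure is $O(I^{-1/2})$ at every feasible point.

### 2.2 Stochastic methods for GCP decomposition

We store sampled fibers in a form that every row of the mode can use. A *record* for mode $n$ is a tuple $\nu=(j,\omega,H,H')$. For row $i$ it defines the function
$$\varphi_{\nu,i}(a)=\omega\big[\ell(\langle a,H\rangle;x)-\ell(\langle a,H'\rangle;x)\big],\qquad x=X_{(n)}(j,i).$$
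In a *fresh* record, $H'$ and the second term are absent. Evaluating $\nabla\varphi_{\nu,i}$ takes one entry of $\mathcal X$ and $O(R)$ operations.

Sampling errors will be controlled by the following standard inequality.

**Lemma 1.** Let $d_1,\dots,d_T$ be martingale differences in $\mathbb R^M$, and let $\varrho\ge\max\{2,\log M\}$. Then $\mathbb E|\sum_td_t|_\infty^2\le8\varrho\sum_t\mathbb E|d_t|_\infty^2$.

*Proof.* The function $U=|\cdot|_\varrho^2$ satisfies $U(x+y)\le U(x)+\langle\nabla U(x),y\rangle+(\varrho-1)U(y)$; see [23]. Apply this to the partial sums and take expectations. Then use $|y|_\infty^2\le U(y)\le M^{2/\varrho}|y|_\infty^2\le8|y|_\infty^2$. ∎

### 2.3 Stochastic mirror descent

The kernels in the analysis of [1] are strongly convex with Lipschitz gradients, so their Bregman distances are equivalent to the squared Euclidean distance. We use the Euclidean kernel and the dual-averaging form of mirror descent [20].

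**Lemma 2.** Let $r$ be proper, lower semicontinuous and $\mu$-strongly convex. Given vectors $g_1,\dots,g_T$, let $x_t$ minimize $M_t(x)=\langle\sum_{l<t}g_l,x\rangle+t\,r(x)$. Then, for every $u\in\operatorname{dom}r$,
$$\sum_{t=1}^T\big[\langle g_t,x_t-u\rangle+r(x_t)-r(u)\big]\le\sum_{t=1}^T\frac{|g_t|^2}{2\mu t}.$$

*Proof.* Strong convexity gives, for all $x$,
$$M_t(x)+\langle g_t,x\rangle\ge M_t(x_t)+\langle g_t,x_t\rangle-\frac{|g_t|^2}{2\mu t}.$$
For $t<T$ take $x=x_{t+1}$, so that the left side equals $M_{t+1}(x_{t+1})-r(x_{t+1})$. For $t=T$ take $x=u$. Sum these inequalities and use $M_1(x_1)=r(x_1)$. ∎

## 3 Dyadic block-randomized SMD

**Assumption 1.**

(i) Each $h_n$ is proper and lower semicontinuous, with domain in a compact convex subset $\mathcal C$ of the unit ball of $\mathbb R^R$.

(ii) Let $\mathcal M$ be the interval of model entries generated by rows in $\mathcal C$. For every data value $x$, the function $\ell(\cdot;x)$ is $C^1$ near $\mathcal M$. On $\mathcal M$, its derivative is bounded by $G_0$ in absolute value and is $L_0$-Lipschitz, where $G_0+L_0\le1$.

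(iii) A number $\Delta\ge1$ with $\Phi(A^0)-\inf\Phi\le\Delta$ is known.

The unit constants are a normalization. Rescaling the rows and $\Phi$ achieves them and changes $\varepsilon$ and $\Delta$ by factors independent of the dimensions $I_n$.

For rows in $\mathcal C$, the vector $g(a,H)=\ell'(\langle a,H\rangle;x)H$ satisfies
$$|g(a,H)|\le1,\qquad |g(a,H)-g(a',H')|\le|a-a'|+|H-H'|.\tag{3}$$
Moreover, $H_n(j;A)$ is $1$-Lipschitz in each of its $N-1$ rows. Averaging over $j$ and $i$ gives $\|G_n(A)-G_n(A')\|\le\sum_{n'}\|A_{n'}-A'_{n'}\|$, and hence
$$\|G(A)-G(A')\|\le N\|A-A'\|.\tag{4}$$

The next assumption is used only to solve subproblems in $\mathbb R^R$ quickly.

**Assumption 2.** One of the following holds.

(A) The functions $\ell(\cdot;x)$ and $h_n$ are convex.

(B) Up to a function of $x$ alone, $\ell(y;x)=\ell_0(y)+x\ell_1(y)$, where $\ell_0,\ell_1$ are analytic near $\mathcal M$ and $|x|\le x_{\max}$. Each $h_n$ is a minimum of finitely many functions, each a polynomial plus the indicator of a closed, possibly degenerate, box.

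For bounded data, (B) covers all six losses in Table 2 of [1], with the small shift inside logarithms and denominators that is used there. It allows bounded nonnegativity constraints together with Tikhonov, $\ell_1$ or cardinality penalties. Case (A) covers the Gaussian loss, both Poisson losses and the logistic loss.

For an integer $c\ge1$, let $p(c)=2^{s(c)}$ be the largest power of two dividing $c$, and put $c^-=c-p(c)$. Define
$$\operatorname{ch}(0)=\emptyset,\qquad\operatorname{ch}(c)=\{c\}\cup\operatorname{ch}(c^-).$$
The size of this *chain* is the number of ones in the binary expansion of $c$. If $s(c)=s$, then
$$\operatorname{ch}(c-1)=\{c-2^r:0\le r<s\}\cup\operatorname{ch}(c^-),\qquad p(c-2^r)=2^r\quad(r<s).\tag{5}$$

Given integers $K\ge1$ and $q\ge15$, set
$$D=\lfloor\log_2K\rfloor+1,\qquad\delta=\frac1{2D},\qquad w_s=2-2(s+1)\delta\in[1,2)\quad(0\le s<D).$$
Let $b$ be the least positive integer such that
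$$b\ge32\kappa D^2q,\qquad\text{where }B=bq,\quad\kappa=800R\log B.\tag{6}$$
Then $b=O(RD^2q\log(RDq))$.

**Algorithm 1 (dyadic SMD).** Set $Z_n^0=A_n^0$ and $c_n=0$ for all $n$. All indices below are drawn uniformly and independently. For $k=0,\dots,K-1$:

1. Draw a mode $n_k$ and increase $c_{n_k}$ by one. Put $c=c_{n_k}$ and $p_k=p(c)$.
2. Update the list $\mathcal F_n^k$ of every mode $n$.
   - If $k=0$ or $P+p_k>q$, start a new *epoch* and set $P=p_k$. Let $\mathcal F_n^k$ consist of $B$ fresh records $(j,1/B,H_n(j;A^k))$.
   - Otherwise add $p_k$ to $P$. Form $\mathcal F_n^k$ by appending to $\mathcal F_n^{k-1}$ a batch of $bp_{k-1}$ correction records $(j,1/(bp_{k-1}),H_n(j;A^k),H_n(j;A^{k-1}))$.

   Write $\hat\phi^k_{n,i}=\sum_{\nu\in\mathcal F_n^k}\varphi_{\nu,i}$.
3. Let $n=n_k$ and $\lambda=w_{s(c)}+\delta$. Define row $i$ of $Z_n^c$ by applying a row solver to
$$\min_a\ \hat\phi^k_{n,i}(a)+h_n(a)+\frac{\lambda}{p_k}|a-z|^2,\qquad z=\text{row }i\text{ of }Z_n^{c^-}.\tag{7}$$
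Set $A_n^{k+1}=Z_n^c$ and leave the other factors unchanged.

**Output.** Draw $\hat k\in\{0,\dots,K-1\}$ and return $\bar A$ with rows
$$\bar a_{n,i}\in\arg\min_u\ h_n(u)+\langle\hat g_{n,i},u\rangle+5|u-a_{n,i}^{\hat k}|^2.\tag{8}$$
Here $\hat g_{n,i}=\nabla\hat\phi^{\hat k}_{n,i}(a^{\hat k}_{n,i})$ if $J_n>B$, and $\hat g_{n,i}=G_{n,i}(A^{\hat k})$ otherwise.

In an epoch with at least two iterations, the numbers $p_k$ sum to at most $q$. Therefore every list has at most $2B$ records.

**Implementation.** Step 3 defines the matrices $Z_n^c$, but we do not form them. We store the lists and one random seed per iteration, shared by all rows. To obtain row $i$ of $Z_n^c$, start from $a^0_{n,i}$ and run the row solver at the elements of $\operatorname{ch}(c)$ in increasing order. This takes at most $D$ calls. Since the records contain $H$ and $H'$ explicitly, these calls need no rows of other modes. Step 2 obtains the rows it needs in this way. This implementation produces exactly the process defined above.

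For a vector field $F$, write $|F|_{\mathcal C}=\sup_{a\in\mathcal C}|F(a)|$. Define
$$e^k_{n,i}=\big|\nabla\hat\phi^k_{n,i}-\nabla\phi_{n,i}(\cdot;A^k)\big|_{\mathcal C},\qquad v^k_{n,i}=\sum_{\nu\in\mathcal F_n^k}|\nabla\varphi_{\nu,i}|_{\mathcal C}^2,$$
$$\xi^k_{n,i}=(e^k_{n,i})^2+v^k_{n,i}\log(3B)+\frac1B,\qquad\|e^k\|^2=\sum_n\frac1{I_n}\sum_i(e_{n,i}^k)^2.$$

**Definition 2.** In (7), put $F=\phi_{n,i}(\cdot;A^k)+h_n$ and $p=p_k$. A row solver with a finitely valued random seed is *admissible* if its output $a^+$ satisfies, for all $u\in\operatorname{dom}h_n$,
$$\mathbb E\Big[F(a^+)+\frac{\lambda-\delta/2}{p}|a^+-z|^2\Big]\le F(u)+\frac{\lambda+\delta/2}{p}|u-z|^2+\frac p\delta\,\xi^k_{n,i}.\tag{9}$$
The expectation is over the seed alone.

Proposition 1 supplies admissible solvers. All random variables in Section 4 take finitely many values.

## 4 Convergence analysis

### 4.1 Descent analysis

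Throughout this subsection, Assumption 1 holds and the row solver is admissible. Let $r(k)$ be the first iteration of the epoch containing $k$, and set
$$V_k=\frac1B+\sum_{l=r(k)}^{k-1}\frac{\|A^{l+1}-A^l\|^2}{bp_l}.$$

**Lemma 3.** Conditionally on the mode sequence $(n_0,\dots,n_{K-1})$, we have $\mathbb E\,\xi^k_{n,i}\le\kappa\,\mathbb EV_k$ for all $n,i,k$.

*Proof.* The conditioning fixes the epochs and the numbers $p_l$. Consider the records of $\mathcal F_n^k$ in the order drawn, each conditionally on everything drawn before it.

For a fresh record, $\nabla\varphi_{\nu,i}$ has mean $\nabla\phi_{n,i}(\cdot;A^{r(k)})/B$, and $|\nabla\varphi_{\nu,i}|_{\mathcal C}\le1/B$. For a correction from $A^l$ to $A^{l+1}$, the mean is
$$\frac{\nabla\phi_{n,i}(\cdot;A^{l+1})-\nabla\phi_{n,i}(\cdot;A^l)}{bp_l}.$$
Only one factor changes in that step, and each coordinate of $j$ is uniform. By (3), the mean of $|\nabla\varphi_{\nu,i}|_{\mathcal C}^2$ is therefore at most $\|A^{l+1}-A^l\|^2/(bp_l)^2$. Summing over the records gives $\mathbb Ev^k_{n,i}\le\mathbb EV_k$.

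The conditional means telescope. Hence $\nabla\hat\phi^k_{n,i}-\nabla\phi_{n,i}(\cdot;A^k)=\sum_\nu d_\nu$ is a sum of martingale differences, and $\sum_\nu\mathbb E|d_\nu|^2_{\mathcal C}\le4\mathbb EV_k$. By (3), this sum is $5B$-Lipschitz on $\mathcal C$.

Choose a $B^{-2}$-net of $\mathcal C$ with at most $(3B^2)^R$ points $a$, and a $\frac12$-net of the unit sphere with at most $5^R$ points $y$. Then
$$e^k_{n,i}\le2\max_{a,y}\Big|\sum_\nu\langle y,d_\nu(a)\rangle\Big|+\frac5B.$$
Since $B\ge15$, Lemma 1 applies with $\varrho=3R\log B$. It gives
$$\mathbb E(e^k_{n,i})^2\le256\varrho\,\mathbb EV_k+50B^{-2}\le(768R\log B+50)\,\mathbb EV_k.$$
The claim follows because $51+\log(3B)\le32\log B$. ∎

Progress is measured by
$$\gamma_{n,i}(A)=\max_u\Big\{h_n(a_{n,i})-h_n(u)-\langle G_{n,i}(A),u-a_{n,i}\rangle-3|u-a_{n,i}|^2\Big\}\ge0.$$
Put $\Gamma_n=I_n^{-1}\sum_i\gamma_{n,i}$ and $\Gamma=\sum_n\Gamma_n$. With $c_n^k$ the counter of mode $n$ before iteration $k$, define the Lyapunov function
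$$\Psi_k=\Phi(A^k)+\sum_n\sum_{c\in\operatorname{ch}(c_n^k)}w_{s(c)}\frac{\|Z_n^c-Z_n^{c^-}\|^2}{p(c)}.$$
Thus $\Psi_0=\Phi(A^0)$ and $\Psi_k\ge\Phi(A^k)$. An update replaces several short links of a chain by one long link. The next lemma shows that the terms removed from $\Psi_k$ compensate for the use of an old anchor.

**Lemma 4.** Let $n=n_k$. With the expectation taken over the seed of iteration $k$,
$$\mathbb E\Big[\Psi_{k+1}+\frac\delta4\frac{\|A^{k+1}-A^k\|^2}{p_k}\Big]\le\Psi_k-\Gamma_n(A^k)+\frac{p_k}{\delta I_n}\sum_i\xi^k_{n,i}.$$

*Proof.* Let $c$ be the new counter and $p=p(c)=2^s$. Fix a row $i$, and let $z,a,a^+$ be that row of $Z_n^{c^-},Z_n^{c-1},Z_n^c$, respectively. For $r<s$, let $d_r$ be that row of $Z_n^{c-2^r}-Z_n^{c-2^{r+1}}$. Then $a-z=\sum_{r<s}d_r$. Put
$$E=\sum_{r<s}\frac{|d_r|^2}{2^r},\qquad E^+=\frac{|a^+-z|^2}p.$$

Let $u$ attain the maximum in $\gamma=\gamma_{n,i}(A^k)$. The gradient of $\phi_{n,i}(\cdot;A^k)$ is $1$-Lipschitz, so
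$$F(u)+2|u-a|^2\le F(a)-\gamma.\tag{10}$$
Since $1+\sum_{r<s}2^r=p$, the Cauchy–Schwarz inequality gives
$$\frac{|u-z|^2}p\le|u-a|^2+E,\qquad\frac{|a-z|^2}p\le E.\tag{11}$$

The weights satisfy $\lambda-\delta/2=w_s+\delta/2$ and $\lambda+\delta/2\le2$. They also satisfy $\lambda+\delta/2\le w_r-\delta/2$ for $r<s$. Substituting (10) and (11) into (9), we obtain
$$\mathbb E\Big[F(a^+)+w_sE^++\frac\delta2(E^++E)\Big]\le F(a)+\sum_{r<s}w_r\frac{|d_r|^2}{2^r}-\gamma+\frac p\delta\xi^k_{n,i}.$$
The second inequality in (11) gives $|a^+-a|^2/p\le2(E^++E)$. By (2) and (5), the difference $\Psi_{k+1}-\Psi_k$ is exactly the average over $i$ of
$$F(a^+)-F(a)+w_sE^+-\sum_{r<s}w_r\frac{|d_r|^2}{2^r}.$$
Averaging over $i$ proves the lemma. ∎

A long link multiplies the sampling error by $p_k$, but long links are rare. Among the integers $1,\dots,c$, those with a given value of $s(\cdot)$ contribute at most $c$ to the sum of $p(\cdot)$. Summing over the $D$ levels and over the modes gives
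$$\sum_{k<t}p_k\le tD\qquad(t\le K).\tag{12}$$

**Theorem 1.** Let $C_N=2N(N+10)^2$ and $\Theta=C_N\big(\frac\Delta K+\frac1{8q^2}\big)$. The output of Algorithm 1 satisfies
$$\mathbb E\,\mathcal R(\bar A)^2\le\Theta,\qquad\mathbb E\,\Phi(\bar A)\le\Phi(A^0)+\frac K{8q^2}+\Theta.$$

*Proof.* For $t\le K$, put
$$Y_t=\mathbb E\sum_{k<t}\frac{\|A^{k+1}-A^k\|^2}{p_k},\qquad W_t=\frac\kappa\delta\,\mathbb E\sum_{k<t}p_kV_k.$$
The mode $n_k$ is uniform and independent of $A^k$. Lemmas 3 and 4 therefore give
$$\mathbb E\Psi_t+\frac1N\sum_{k<t}\mathbb E\Gamma(A^k)+\frac\delta4Y_t\le\Phi(A^0)+W_t.\tag{13}$$

Step $l$ enters $V_k$ only for later iterations $k$ of the same epoch, and their $p_k$ sum to at most $q$. By (12) and (6),
$$W_t\le\frac\kappa\delta\Big(\frac{tD}B+\frac qbY_t\Big)\le\frac t{16q^2}+\frac\delta8Y_t.$$
Thus $\frac\delta4Y_t\ge2W_t-t/(8q^2)$. Lemma 3 also gives $\sum_{k<t}\mathbb E\|e^k\|^2\le NW_t$. Inserting both bounds into (13) yields
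$$\mathbb E\Phi(A^t)+\frac1N\sum_{k<t}\mathbb E\big[\Gamma(A^k)+\|e^k\|^2\big]\le\Phi(A^0)+\frac t{8q^2}.\tag{14}$$

Write $A=A^{\hat k}$, $e=e^{\hat k}$ and $d=\bar A-A$. Taking $t=K$ in (14) gives
$$\mathbb E\big[\Gamma(A)+\|e\|^2\big]\le N\Big(\frac\Delta K+\frac1{8q^2}\Big).\tag{15}$$
For each row, with indices omitted, (8) implies
$$h(\bar a)-h(a)+\langle\hat g,d\rangle+5|d|^2\le0.\tag{16}$$
By the definition of $\gamma$, we get $2|d|^2\le\gamma+e|d|$, and so $|d|^2\le\gamma+e^2/4$. Hence $\|d\|^2\le\Gamma(A)+\|e\|^2/4$.

The optimality condition of (8) is $-\hat g-10d\in\partial h(\bar a)$. Together with (4), it gives $\mathcal R(\bar A)\le(N+10)\|d\|+\|e\|$. Therefore
$$\mathcal R(\bar A)^2\le2(N+10)^2\big(\Gamma(A)+\|e\|^2\big),$$
and (15) proves the first claim.

Finally, (4) and (16) give
$$\Phi(\bar A)-\Phi(A)\le\|e\|\|d\|+\Big(\frac N2-5\Big)\|d\|^2\le N\big(\Gamma(A)+\|e\|^2\big).$$
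The second claim follows from (14) and (15). ∎

### 4.2 Complexity analysis

**Proposition 1.** Let Assumption 1 hold.

(i) In case (A), there is an admissible solver that uses $O(BR)$ operations per row.

(ii) In case (B), there is a deterministic admissible solver that uses $O(\min\{J_n,B\}(\log B)^{O(R)})$ operations per row. It needs $O(B(\log B)^{O(R)})$ operations of preparation per iteration, shared by all rows. The constants depend on $R$, $\ell$, $h_n$, $\mathcal M$ and $x_{\max}$.

*Proof.* We omit the indices $n,i,k$. Both parts use the inequality
$$e|x-u|\le\frac\delta{2p}\big(|x-z|^2+|u-z|^2\big)+\frac p\delta e^2.\tag{17}$$

(i) The seed consists of $B$ independent uniform records $\nu_1,\dots,\nu_B$ of $\mathcal F$. Run the iteration of Lemma 2 with
$$r=h+\frac\lambda p|\cdot-z|^2,\qquad g_t=|\mathcal F|\,\nabla\varphi_{\nu_t}(x_t),$$
and return $a^+=B^{-1}\sum_tx_t$. Each step reads one entry and makes one proximal step.

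Here $\mu\ge2/p$ and $\mathbb E|g_t|^2\le2Bv$. Given $x_t$, the mean of $g_t$ is $\nabla\hat\phi(x_t)$. The true row objective $\phi$ is convex, so
$$\langle\nabla\hat\phi(x_t),x_t-u\rangle\ge\phi(x_t)-\phi(u)-e|x_t-u|.$$
Lemma 2 now gives
$$\frac1B\sum_t\mathbb E\Big[F(x_t)+\frac\lambda p|x_t-z|^2-e|x_t-u|\Big]\le F(u)+\frac\lambda p|u-z|^2+\frac{pv}2(1+\log B).$$
Apply (17), and then Jensen's inequality for the convex function $F+\frac{\lambda-\delta/2}p|\cdot-z|^2$. This proves (9).

(ii) Let $\hat Q$ be the objective of (7). The function $\hat\phi-\phi$ is $e$-Lipschitz on $\mathcal C$. By (17), every point with $\hat Q(a^+)\le\min\hat Q+1/B$ therefore satisfies (9).

To compute such a point we use two known facts. First, Chebyshev interpolation of degree $O(\log(1/\tau))$ approximates a function analytic near a compact interval within $\tau$ [24, Theorem 8.2]. Second, solvability of $m$ polynomial inequalities of degree at most $d\ge2$ in $R$ real variables can be decided in $(md)^{O(R)}$ operations [25, Theorem 1.1].

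Replace $\ell_0$ and $\ell_1$ by polynomials of degree $O(\log B)$, so that the loss changes by at most $1/(32B^2)$ on $\mathcal M$. Then $\hat\phi$ changes by at most $1/(8B)$ on $\mathcal C$. After grouping the records by fiber, the approximation has the form
$$\sum_j\big[P_j(a)+X_{(n)}(j,i)\tilde P_j(a)\big]$$
up to an additive constant. The sum has at most $\min\{J_n,2B\}$ terms. The polynomials $P_j,\tilde P_j$ have $(\log B)^{O(R)}$ coefficients and do not depend on $i$, so they are computed once per iteration.

Treat each box in the description of $h$ separately. On that box the corresponding piece of $\hat Q$ is $O(B)$-Lipschitz and lies within $1/(8B)$ of an explicit polynomial $\tilde Q$. Bisection with $O(\log B)$ solvability tests finds a level $\tau$ with
$$\min\tilde Q\le\tau\le\min\tilde Q+\frac1{8B}.$$
Next halve the box along the coordinates in turn, always keeping a half that meets $\{\tilde Q\le\tau\}$. After $O(R\log B)$ tests, the piece of $\hat Q$ varies by at most $1/(8B)$ on the remaining box. Any vertex of that box minimizes the piece within $1/(2B)$. Comparing the candidates from different boxes by their polynomial values loses at most another $1/(4B)$. The total error is below $1/B$, and the cost is as stated. ∎

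We now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1$. Put
$$K=\lceil2C_N\Delta\varepsilon^{-2}\rceil,\qquad q=\lceil\sqrt{C_N}\,\varepsilon^{-1}\rceil,\qquad\Lambda=\log(2NR\Delta/\varepsilon).$$
Algorithm 1, with the solvers of Proposition 1, writes out factor matrices $\bar A$ such that
$$\mathbb E\operatorname{dist}(0,\partial\Phi(\bar A))^2\le\mathbb E\,\mathcal R(\bar A)^2\le\varepsilon^2.$$
On every run, the number of operations is bounded as follows.

(i) In case (A), it is
$$O\big(R^2I\varepsilon^{-2}\Lambda^4+R^3\Delta\varepsilon^{-5}\Lambda^8\big),$$
with a constant that depends only on $N$, polynomially.

(ii) In case (B), it is
$$O\Big(\big(I\min\{J,\varepsilon^{-2}\}+\Delta\varepsilon^{-5}\big)\Lambda^{O(R)}\Big),$$
with a constant that depends only on $N,R,\ell,h_n,\mathcal C$ and $x_{\max}$.

*Proof.* The accuracy follows from Theorem 1. Suppressing polynomial factors in $N$, we have
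$$D=O(\Lambda),\qquad b=O(R\Lambda^3\varepsilon^{-1}),\qquad B=O(R\Lambda^3\varepsilon^{-2}).$$

*The iterations.* Over any two consecutive epochs, the numbers $p_k$ sum to more than $q$. By (12), there are at most $1+2KD/q$ epochs. Since $q\le K$, the number of records created for each mode is at most
$$B\Big(1+\frac{2KD}q\Big)+bKD\le4bKD=O(R\Delta\Lambda^4\varepsilon^{-3}).$$
Each record requires at most $2(N-1)$ rows, and each row requires at most $D$ solver calls. By Proposition 1, one row costs $O(R^2\Lambda^4\varepsilon^{-2})$ in case (A) and $O(\varepsilon^{-2}\Lambda^{O(R)})$ in case (B). Multiplying gives the terms in $\varepsilon^{-5}$. Drawing the seeds and performing the shared preparations cost less.

*The output.* The point $A^{\hat k}$ has at most $NI$ rows, each obtained by at most $D$ solver calls. Step (8) costs $O(R\min\{J_n,B\})$ per row of mode $n$. In case (A), the total is $O(IDBR)$. In case (B), we use
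$$I_n\min\{J_n,B\}\le I\min\{J,B\}.$$
This gives the first term in each bound. ∎

**Remark 1.** The output phase uses at most $2(D+1)B=\tilde O(R\varepsilon^{-2})$ fibers of each mode, whatever the size of $\mathcal X$. In all other sampled fibers, only the entries needed for sampled rows are read.

**Remark 2.** Some GCP models have trivial stationary points, such as $A=0$, so control of the objective also matters. For $0<\eta\le\Delta$, replace $q$ by $\lceil q\sqrt{\Delta/\eta}\,\rceil$. Theorem 1 then also gives $\mathbb E\Phi(\bar A)\le\Phi(A^0)+\eta+\varepsilon^2$. Up to logarithms, the cost grows by a factor of at most $O((\Delta/\eta)^{3/2})$.

## 5 Lower bound

Take $R=1$, binary data and $\ell(y;x)=\frac14(y-x)^2$. Let every $h_n$ be the indicator of $[\frac12,1]$. This problem satisfies Assumption 1 with $\Delta=1$, and it satisfies both cases of Assumption 2.

**Theorem 3.** For every $N\ge2$ there are constants $c,t_0>0$ with the following property. Fix the dimensions and a mode $n$, and suppose that
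$$t=\min\{I_n,J_n,\varepsilon^{-2}\}\ge t_0.$$
If a randomized algorithm returns an $\varepsilon$-stationary point for every binary tensor of these dimensions, then on some such tensor it reads at least $cI_nt$ entries in expectation.

*Proof.* Below, $C$ denotes constants that depend only on $N$. Draw $\theta_1,\dots,\theta_{I_n}$ independently and uniformly from $[0,1]$. Given these, draw the entries $X_{(n)}(j,i)$ independently from the Bernoulli distributions with means $\theta_i$. Expectations now include this randomness. We first show that the output estimates many $\theta_i$ accurately, and then that doing so requires many entries.

Let $A$ be the output. Write $a_i=a_{n,i}$ and $H_j=H_n(j;A)\in[2^{1-N},1]$. Define
$$\bar H=\frac1{J_n}\sum_jH_j,\qquad\beta=\frac{\sum_jH_j^2}{\sum_jH_j},\qquad\zeta_i=\frac1{J_n}\sum_j\big(X_{(n)}(j,i)-\theta_i\big)H_j.$$
Both $\bar H$ and $\beta$ lie in $[2^{1-N},1]$, and
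$$G_{n,i}(A)=\tfrac12\big[\bar H(\beta a_i-\theta_i)-\zeta_i\big].$$

Given $\theta$, the matrix $W=(X_{(n)}(j,i)-\theta_i)$ has independent centered entries in $[-1,1]$. Its operator norm therefore satisfies $\mathbb E\|W\|_{\rm op}^2\le C(I_n+J_n)$ [26, Theorem 4.4.5]. Regardless of how $H$ depends on the data,
$$\mathbb E\frac1{I_n}\sum_i\zeta_i^2\le\frac{\mathbb E\|W\|^2_{\rm op}}{I_nJ_n}\le\frac Ct.\tag{18}$$

Call row $i$ *central* if $\beta/2\le\theta_i\le3\beta/4$. This interval has length at least $2^{-N-1}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest discrepancy between the empirical measure of an interval and its length has expectation $O(I_n^{-1/2})$. For large $t_0$, the expected fraction of central rows is thus at least $2^{-N-2}$.

Let $\rho_i=\operatorname{dist}(0,G_{n,i}(A)+\partial h_n(a_i))$. For a central row, every element of $\partial h_n(a_i)$ has nonnegative product with $\beta a_i-\theta_i$. Hence
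$$|\beta a_i-\theta_i|\le2^{N-1}(2\rho_i+|\zeta_i|).$$
By hypothesis, $\mathbb E\,I_n^{-1}\sum_i\rho_i^2\le1/t$. Combining this with (18) and Markov's inequality, we find $C_1=C_1(N)$ such that the events
$$\mathcal E_i=\big\{2^{-N}\le\theta_i\le\tfrac34,\ \ |\beta a_i-\theta_i|\le C_1t^{-1/2}\big\}$$
satisfy
$$\frac1{I_n}\sum_i\mathbb P(\mathcal E_i)\ge2^{-N-3}.\tag{19}$$

Now condition on the algorithm's random choices and on all the entries it has read. This fixes $\beta a_i$. Suppose it has read $T_i$ distinct entries with mode-$n$ index $i$, of which $S_i$ equal one. Adaptive selection of entries does not change the likelihood, so $\theta_i$ has conditional density
$$(T_i+1)\binom{T_i}{S_i}\theta^{S_i}(1-\theta)^{T_i-S_i}.$$
For $\theta\in[2^{-N},\frac34]$, every binomial point probability is at most $C/\sqrt{T_i+1}$. The conditional probability of $\mathcal E_i$ is therefore at most $C\sqrt{(T_i+1)/t}$.

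By (19) and Jensen's inequality,
$$2^{-N-3}\le C\,t^{-1/2}\Big(1+\frac1{I_n}\mathbb E\sum_iT_i\Big)^{1/2}.$$
For large $t_0$, this gives $\mathbb E\sum_iT_i\ge cI_nt$. Some fixed tensor attains at least this average. ∎

Apply Theorem 3 to the largest mode. When $I\ge\varepsilon^{-2}$ and $\min\{J,\varepsilon^{-2}\}\ge t_0$, it gives $\Omega(I\min\{J,\varepsilon^{-2}\})$, which matches the first term of Theorem 2(ii) up to logarithms. If also $J\ge\varepsilon^{-2}$ and $I\ge\varepsilon^{-3}$, the first term dominates in both parts of Theorem 2. For fixed $N$, $R$ and $\Delta$, the worst-case complexity is then $\tilde\Theta(I\varepsilon^{-2})$.

## 6 Conclusion

For large GCP problems with row-separable regularizers of bounded domain, an $\varepsilon$-stationary point costs $\tilde O(\varepsilon^{-2})$ operations per factor row, after a computation that is independent of the tensor size. This removes the factor $\sqrt J$ from the work behind the guarantee of [1], improves on the general rate $\varepsilon^{-3}$, and is optimal up to logarithms. We do not know whether the additive term $\varepsilon^{-5}$ can be reduced, or whether nonconvex losses admit the same bound with polynomial dependence on the rank. The constants have not been optimized, and we make no claim about practical running times.
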